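# Zeros of the S-matrix of chaotic cavities with localized losses in the orthogonal–unitary crossover: non-perturbative results

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the large-$N$ density of complex zeros of the scattering matrix in the Gaussian random matrix model of a chaotic cavity with preserved or partly broken time-reversal symmetry. The cavity has any fixed numbers of open channels and point absorbers, coupled through real orthogonal vectors of arbitrary fixed strengths. We prove that the joint law of the real part and the rescaled imaginary part of a zero converges in total variation. The Fourier transform of the limiting density of imaginary parts is an explicit double integral. Without absorbers the result gives the distribution of resonance widths in the crossover. We also obtain the exact asymptotics of the limiting fraction of zeros that a single weak absorber pushes below the real axis.

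---

Random matrix theory gives a quantitative account of wave scattering in chaotic cavities, including the positions of the poles of the scattering matrix [1]. The zeros of that matrix became important with the proposal of coherent perfect absorption (CPA) [2]. A zero on the real energy axis means that some incident wavefront is completely absorbed. Localized losses destroy the mirror symmetry between zeros and poles, so the zeros need a statistical theory of their own.

After the weak-coupling analysis of [3], Fyodorov, Suwunnarat and Kottos [4] gave non-perturbative formulas for the density of zeros in a cavity with one absorber. They treated $M$ equivalent channels for the Gaussian unitary ensemble (GUE) and one channel for the orthogonal ensemble (GOE), by reinterpreting results on resonances [5, 6]. Osman and Fyodorov [7], extending the method of [8], then found all GUE correlation functions for any numbers of channels and absorbers. They left a controlled derivation of the GOE density as an open problem. For lossless systems, Kurilov and Ostrovsky [9] have computed the resonance density in the three pure symmetry classes with the nonlinear sigma model.

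A weak magnetic field places a cavity between the GOE and the GUE [10]. In this crossover one knows the eigenvector statistics of the closed cavity [11, 12], the widths at weak coupling [13], and the statistics of time delays [14]. We know of no non-perturbative density of either zeros or poles there.

In this paper we derive that density for the Gaussian crossover ensemble, with fixed numbers of channels and absorbers of arbitrary strengths. The GOE is included as an endpoint, and the GUE formulas of [4, 7] follow when the crossover parameter tends to infinity. We count eigenvalues together with their eigenvectors. This device goes back to Sommers and Iida [11] and was developed into a Kac–Rice method for non-Hermitian matrices by Fyodorov [15]; see [16] for a related symmetry transition in non-Hermitian ensembles. Our two main steps are to compute the pointwise limit of the joint density, and to show that its total mass is one by writing the integrand as a divergence.

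The closed cavity is a centred Gaussian Hermitian $N\times N$ matrix $H$ with

$$
\mathbb E\,H_{ij}H_{kl}=\frac1N(\delta_{il}\delta_{jk}+\tau\,\delta_{ik}\delta_{jl}),\qquad \tau=\tau_N\in[0,1],\qquad N(1-\tau_N)\to\kappa\in[0,\infty). \tag{1}
$$

The GOE has $\tau=1$, and $1-\tau\sim1/N$ is the scale of the crossover. There are $M$ channels and $L$ absorbers, with $m=M+L\ge1$ fixed. Their coupling vectors are real and mutually orthogonal. Since (1) is invariant under real rotations, we may take them along coordinate axes and put

$$
\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_m,0,\dots,0).
$$

The fixed numbers $\gamma_c$ are positive for channels and negative for absorbers. The scattering matrix satisfies [4, 7]

$$
\det S(z)=\frac{\det(z-H-i\Gamma)}{\det(z-H+i|\Gamma|)} .
$$

By its zeros we mean the eigenvalues of $J=H+i\Gamma$. For $L=0$ they are the complex conjugates of the resonances.

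For a zero $z$ with $E=\operatorname{Re}z\in(-2,2)$, let $\varrho=\sqrt{1-E^2/4}$, so that $\rho(E)=\varrho/\pi$ is the semicircle density. Define

$$
y=2\varrho N\operatorname{Im}z,\qquad g_c=\frac{\gamma_c+\gamma_c^{-1}}{2\varrho},\qquad \epsilon_c=\operatorname{sgn}g_c,\qquad G_c=g_c^2-1\ge0,\qquad t=\kappa\varrho^2. \tag{2}
$$

Our $y$ is the GUE variable of [4], and twice the GOE variable used there.

**Phase rigidity and the weak-coupling regime.** Let $v$ be a unit right eigenvector belonging to $z$. Choose its phase so that $q=v^Tv\ge0$, and choose the remaining sign at random. The number $q^2$ is called the phase rigidity. For $0<q<1$ we use throughout the abbreviations

$$
r=\sqrt{1-q^2},\qquad a=1/r,\qquad s=a^2-1=q^2/r^2 .
$$

The rescaled amplitudes of $v$ at the channels and absorbers are

$$
\varphi_c=\sqrt{2\varrho N|\gamma_c|}\;e^{-i\delta_c}v_c,\qquad\text{where}\quad 1-\gamma_c^2+iE\gamma_c=2\varrho|\gamma_c|\sqrt{G_c}\;e^{2i\delta_c}. \tag{3}
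$$

The second equation defines a real phase $\delta_c$, because its two sides have the same modulus. From $\operatorname{Im}z=v^*\Gamma v$ we get the exact relation

$$
y=\sum_c\epsilon_c|\varphi_c|^2 . \tag{4}
$$

First-order perturbation theory replaces $v$ in (4) by an eigenvector of $H$. Given $q$, the components of such a vector are asymptotically independent Gaussians, and this underlies the weak-coupling theory [4, 12, 13]. At finite coupling the law of $q$ changes and the amplitudes become dependent. The theorem below gives their joint law.

**Non-perturbative density of zeros.** Let $t\ge0$, and let $g_1,\dots,g_m$ be real with $|g_c|\ge1$. For $a>1$, $\varphi\in\mathbb C^m$ and $-1<\lambda<1$, define $y$ by (4) and put

$$
h_c=g_c+\lambda,\qquad \Lambda=1-\lambda^2,\qquad I=\int_0^\Lambda e^{-tw}dw,\qquad
T=\sum_c\frac{|\varphi_c|^2}{|h_c|},\qquad U=\sum_c\frac{\sqrt{G_c}\,\bar\varphi_c^{\,2}}{h_c},
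$$

$$
\mathcal B=I\Big[\,|q(U-qy)-2t\lambda|^2+q^2\Lambda(T+2t)^2+2tr^2\Big]+2r^2(\Lambda-I)(T+2t). \tag{5}
$$

Since $I\le\Lambda$, we have $\mathcal B\ge0$. Set

$$
W_t(a,\varphi)=\frac{a^3e^{-ts}}4\int_{-1}^1d\lambda\;e^{-\lambda y}\,\mathcal B\,\prod_{c=1}^m\frac{a|h_c|}{\pi}\,e^{-a^2\left(|g_c||\varphi_c|^2-q\sqrt{G_c}\operatorname{Re}\varphi_c^2\right)} . \tag{6}
$$

Let $\mathcal P_t(y)$ be the density of the quadratic form (4) under $W_t(a,\varphi)\,da\prod_c d^2\varphi_c$.

**Theorem.** *Let $m\ge1$ be fixed.*

*(i) For all $t\ge0$ and $|g_c|\ge1$, the function $W_t$ is a probability density on $(1,\infty)\times\mathbb C^m$.*

*(ii) Assume (1), fix nonzero real $\gamma_1,\dots,\gamma_m$, and choose one of the $N$ zeros uniformly at random. On the event $\{|E|<2,\ 0<q<1\}$ the variables $(E,a,\varphi)$ have a density $f_N$, and*

$$
f_N(E,a,\varphi)\longrightarrow\rho(E)\,W_t(a,\varphi) \tag{7}
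$$

*pointwise and in $L^1$. Here $g_c$ and $t$ depend on $E$ through (2). In particular, the event has probability tending to one, and the law of $(E,y)$ converges in total variation to $\rho(E)\mathcal P_t(y)\,dE\,dy$.*

*(iii) For real $k$,*

$$
\int e^{-iky}\,\mathcal P_t(y)\,dy=\frac14\int_1^\infty da\,a^3e^{-ts}\int_{-1}^1d\lambda\;F\,\widehat{\mathcal B},\qquad F=\prod_c\frac{|h_c|}{\sqrt{R_c}}, \tag{8}
$$

*with principal square roots and*

$$
\widehat{\mathcal B}=I\Big[(q^2X-2t\lambda)^2+q^2\Lambda(\Theta+2t)^2+q^2V+2tr^2\Big]+2r^2(\Lambda-I)(\Theta+2t).
$$

*Here $\nu=\lambda+ik$, $R_c=g_c^2+2g_c\nu+r^2\nu^2+s$ and $n_c=(g_c+r^2\nu)/R_c$. The quantities $X,\Theta,V$ are the sums over $c$ of*

$$
X_c=\frac{G_c}{h_cR_c}-n_c,\qquad \Theta_c=\frac{n_c}{h_c},\qquad
V_c=\frac{2G_cn_c^2}{h_c^2}-\frac{4q^2G_cn_c}{h_cR_c}+\Big(q^2+\frac{\Lambda}{h_c^2}\Big)\Big(n_c^2+\frac{q^2G_c}{R_c^2}\Big).
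$$

For the GOE we have $t=0$, and (5) reduces to $\mathcal B=q^2\Lambda\,(|U-qy|^2+\Lambda T^2)$. At the other end of the crossover the known unitary density appears.

**Corollary 1.** *As $t\to\infty$ with the $g_c$ fixed, $\mathcal P_t$ converges in $L^1$ to*

$$
\mathcal P_\infty(y)=\frac{f(y)}2\int_{-1}^1e^{-\lambda y}\prod_c|g_c+\lambda|\,d\lambda, \tag{9}
$$

*where $f$ is the convolution of the $m$ functions $\mathbf 1_{\{\epsilon_cy>0\}}e^{-g_cy}$.*

This is the density of [7]. For $g_1=\dots=g_M=g$ and one absorber with $g_m=-g_0$, it is the GUE formula of [4].

The quantity that [4] associates with CPA is the fraction $\tilde\Pi=\int_{-\infty}^0\mathcal P_t(y)\,dy$ of zeros below the real axis. For a weak absorber we can evaluate it at any channel coupling.

**Corollary 2.** *Let $M\ge1$, $L=1$ and $g_m=-g_0$. Fix $t$ and $g_1,\dots,g_M\ge1$, and let $g_0\to\infty$. If $t>0$, then*

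$$
g_0^{M}\,\tilde\Pi\to\frac14\int_1^\infty da\,a\,e^{-ts}P_M(a)\int_{-1}^1d\lambda\,\Big\{\big[4t^2(s+\lambda^2)-2t\big]I+4t\Lambda\Big\}\prod_{c\le M}h_c, \tag{10}
$$

*where $P_M$ is the Legendre polynomial. If $t=0$, then*

$$
g_0^{M/2}\,\tilde\Pi\to\frac{2^{M/2}\,\Gamma\!\left(\frac{M+1}2\right)}{4M\sqrt\pi}\int_{-1}^1d\lambda\,\Lambda\int_{\mathbb C^M}\frac{|U-y|^2+\Lambda T^2}{y^{M/2}}\prod_{c\le M}h_c\,e^{-g_c|\varphi_c|^2+\sqrt{G_c}\operatorname{Re}\varphi_c^2}\,\frac{d^2\varphi_c}{\pi}, \tag{11}
$$

*where $y,T,U$ are formed from the $M$ channels only. Both limits are finite and positive.*

The exponent $M/2$, found perturbatively in [4], therefore holds for the GOE at every channel coupling. For example, one channel with $g_1=1$ gives $\tilde\Pi\sim(2g_0)^{-1/2}$. Every fixed $t>0$ doubles the exponent.

**Derivation of the joint density.** We first prove the pointwise convergence in (7). We write $K_{xx'}=x^*Kx'$ for matrix elements between vectors.

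*Counting formula.* The spectrum of $J$ is almost surely simple. Indeed, its discriminant is a polynomial in the entries of $H$, and it is nonzero when $H$ is diagonal with distinct entries.

Eigenvectors of $J$ are the zeros of the vector field $v\mapsto PJv$ on $\mathbb{CP}^{N-1}$, where $P=1-vv^*$. At a zero, the real Jacobian of this field is $|\mathcal D|^2$, with

$$
\mathcal D=\det\big[P(J-z)P\big|_{v^\perp}\big],\qquad z=J_{vv}.
$$

We apply the weighted Kac–Rice formula [17, Theorems 6.2 and 6.4] in local charts. It holds for smooth Gaussian fields with nondegenerate one-point distributions and almost surely nondegenerate zeros. The covariances computed below verify the first condition on $\{0<q<1\}$, and simplicity of the spectrum gives the second. For test functions $\Phi$ supported in that set, the formula reads

$$
\frac1N\,\mathbb E\sum_n\Phi(\operatorname{Re}z_n,v_n)=\frac{\pi^{N-1}}{N!}\int d\mu(v)\int dE\;\Phi(E,v)\,\mathcal G_v(E)\;\mathbb E'|\mathcal D|^2 . \tag{12}
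$$

Here $\mu$ is the uniform probability measure on $\mathbb{CP}^{N-1}$, a space of volume $\pi^{N-1}/(N-1)!$. The factor $\mathcal G_v(E)$ is the density of $(PHv,H_{vv})$ at $(-iP\Gamma v,E)$, and $\mathbb E'$ is the expectation conditional on these values.

Write

$$
v=p_+e+ip_-f,\qquad u=p_-e-ip_+f,\qquad p_\pm=\sqrt{(1\pm q)/2},
$$

with $e,f$ real and orthonormal. Then $u^*v=0$, $u^Tv=r$ and $u^Tu=-q$. Under $\mu$, the frame $(e,f)$ is Haar distributed and independent of $q$, and $q$ has density $(N-1)q\,r^{N-3}$.

The $m\times2$ matrix $K$ formed by the first rows of the frame has density proportional to $\det(1-K^TK)^{(N-m-3)/2}$. Hence, given $q$, the density of the variables $\phi_c=\sqrt N\,v_c$ converges pointwise to

$$
\prod_c\frac a\pi\,e^{-a^2(|\phi_c|^2-q\operatorname{Re}\phi_c^2)} . \tag{13}
$$

From now on $E$, $q$ and $\phi$ are fixed. Then $z=E+iY/N$ with $Y=\sum_c\gamma_c|\phi_c|^2=y/2\varrho$, and $\Gamma_{ee},\Gamma_{ef},\Gamma_{ff}$ are $O(1/N)$.

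*Gaussian conditioning.* Let $P'$ project onto $\{e,f\}^\perp$. Three parts of $H$ are independent: the $2\times2$ block on the span of $e,f$; the pair $\xi=P'Hv$, $\eta=P'Hu$; and the compression $H'=P'HP'$.

In the $2\times2$ block put

$$
\chi_0=\tfrac12(H_{vv}+H_{uu}),\qquad \chi_1+i\chi_2=H_{uv},\qquad \chi_3=\tfrac12(H_{vv}-H_{uu}).
$$

Let $\tau'=\tau(r^2-q^2)$. By (1), the variances of $\chi_0,\dots,\chi_3$ are $1/2N$ times $1+\tau$, $1+\tau'$, $1+\tau$, $1-\tau'$. The only nonzero covariance between them is $\mathbb E\chi_1\chi_3=\tau qr/N$.

The condition $H_{uv}=-i\Gamma_{uv}$ means $\chi_1=\Gamma_{ef}$ and $\chi_2=-\frac r2(\Gamma_{ee}-\Gamma_{ff})$. The density of $(\chi_1,\chi_2)$ at this point is asymptotic to $N/2\pi r$. Given this condition, the variance of $N\chi_3$ tends to $\kappa/2r^2$ and its mean tends to

$$
\mu_*=\frac qr\,N\Gamma_{ef}=\frac q{r^2}\sum_c\gamma_c\operatorname{Im}\phi_c^2 .
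$$

So $H_{vv}=\chi_0+\chi_3$ has conditional variance $N^{-1}+(\kappa s/2+o(1))N^{-2}$. Its conditional density at $E$ is asymptotic to

$$
\sqrt{N/2\pi}\;\exp\big(-NE^2/2+E\mu_*+\kappa sE^2/4\big).
$$

Conditioning further on $H_{vv}=E$ adds $\kappa E/2r^2$ to the limiting mean of $N\chi_3$ and leaves its limiting variance unchanged. For the entry $A=J_{uu}-z=-2\chi_3-iq(\Gamma_{ee}-\Gamma_{ff})$ this gives

$$
N\,\mathbb E'A\to-\frac{2iq}{r^2}\Big(\sum_c\gamma_c\bar\phi_c^{\,2}-qY\Big)-\frac{\kappa E}{r^2},\qquad N^2\,\mathbb E'|A-\mathbb E'A|^2\to\frac{2\kappa}{r^2}. \tag{14}
$$

In a real orthonormal basis of $\{e,f\}^\perp$ the pairs $(\xi_j,\eta_j)$ are independent, with

$$
\mathbb E|\xi_j|^2=\mathbb E|\eta_j|^2=\frac1N,\qquad \mathbb E\xi_j^2=-\mathbb E\eta_j^2=\frac{\tau q}N,\qquad \mathbb E\xi_j\eta_j=\frac{\tau r}N,\qquad\mathbb E\xi_j\bar\eta_j=0 .
$$

The density of $\xi$ is therefore

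$$
\Big(\frac{N}{\pi\sqrt{1-\tau^2q^2}}\Big)^{N-2}\exp\Big(-\frac{N\|\operatorname{Re}\xi\|^2}{1+\tau q}-\frac{N\|\operatorname{Im}\xi\|^2}{1-\tau q}\Big).
$$

We evaluate it at $\xi=-iP'\Gamma v$, use $1-\tau^2q^2=r^2[1+(1-\tau^2)s]$, and multiply by the two densities found above. Since $\kappa(1-E^2/4)=t$, we obtain

$$
\mathcal G_v(E)\sim\frac12\Big(\frac N{\pi r}\Big)^{N-1}\sqrt{\frac N{2\pi}}\;\exp\Big\{-\frac{NE^2}2-ts+E\mu_*-a^2\sum_c\gamma_c^2\big(|\phi_c|^2+q\operatorname{Re}\phi_c^2\big)\Big\}. \tag{15}
$$

Given $\xi$, Gaussian regression yields

$$
\eta=\frac{\tau r}{1+\tau q}\operatorname{Re}\xi-\frac{i\tau r}{1-\tau q}\operatorname{Im}\xi+\zeta .
$$

The $\zeta_j$ are independent centred Gaussians with

$$
\mathbb E|\zeta_j|^2=\frac{1-\tau^2}{N(1-\tau^2q^2)}=\frac{2\kappa/r^2+o(1)}{N^2},\qquad \mathbb E\zeta_j^2=-\tau q\,\mathbb E|\zeta_j|^2 . \tag{16}
$$

Decompose $v^\perp=\mathbb Cu\oplus\{e,f\}^\perp$ and put $\Gamma'=P'\Gamma P'$. Then

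$$
\mathcal D=\det\begin{pmatrix}A&b^T\\ b'&H'+i\Gamma'-z\end{pmatrix},
$$

where

$$
b'=\eta+iP'\Gamma u=\zeta+\frac{2i}r\Gamma\bar v+o(N^{-1/2}),\qquad
b=\bar\eta+iP'\Gamma\bar u=\bar\zeta-\frac{2iq}r\Gamma\bar v+o(N^{-1/2}). \tag{17}
$$

The error terms are deterministic vectors, estimated in norm. Under $\mathbb E'$ the variables $A$, $\zeta$ and $H'$ are independent.

We choose the real basis to diagonalize $\Gamma'$, with eigenvalues $\gamma'_j$. We have $\|\Gamma'-\Gamma\|=O(N^{-1/2})$ and $\operatorname{rank}\Gamma'\le m$. Thus $m$ of the $\gamma_j'$ converge to the $\gamma_c$, and the others vanish.

*The average over $H'$.* We use the standard anticommuting-variable method for characteristic polynomials, as in [18]. Let $x_0,\,x_1+Y/N,\,x_2,\,x_3$ be centred real Gaussians of variance $1/2N$, and let $x_4,x_5$ be centred real Gaussians of variance $\tau/2N$, all independent. Put

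$$
\mathcal E=E+ix_0,\qquad Q=x_2+ix_3,\qquad \Delta=x_4+ix_5,
$$

$$
\alpha_j^\pm=-\mathcal E\pm i(x_1+\gamma_j'),\qquad d_j=\alpha_j^+\alpha_j^-+|Q|^2+|\Delta|^2 .
$$

We claim the exact identity

$$
\begin{aligned}
\mathbb E_{H'}|\mathcal D|^2=\mathbb E_x\prod_jd_j\,\Big\{&\Big(A-\sum_j\frac{b_jb'_j\alpha_j^-}{d_j}\Big)\Big(\bar A-\sum_j\frac{\bar b_j\bar b'_j\alpha_j^+}{d_j}\Big)\\
&+|Q|^2\sum_j\frac{|b_j|^2}{d_j}\sum_j\frac{|b'_j|^2}{d_j}+|\Delta|^2\sum_j\frac{b_j\bar b'_j}{d_j}\sum_j\frac{\bar b_jb'_j}{d_j}\Big\}.
\end{aligned} \tag{18}
$$

To prove it, let $Z=H'+i\Gamma'-z$ have cofactors $C_{ij}$, so that $\mathcal D=A\det Z-\sum_{ij}b'_ib_jC_{ij}$. Write $|\det Z|^2$ as the Berezin integral of $\exp(\bar\psi Z\psi+\bar\theta Z^*\theta)$. Replacing $\det Z$ by $C_{ij}$ inserts $\bar\psi_i\psi_j$, and replacing $\overline{\det Z}$ by $\bar C_{kl}$ inserts $\bar\theta_l\theta_k$.

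By (1), averaging over $H'$ produces the factor

$$
\exp\Big\{-\frac1{2N}\big[(\bar\psi\psi)^2+(\bar\theta\theta)^2+2(\bar\psi\theta)(\bar\theta\psi)+2\tau(\bar\psi\bar\theta)(\psi\theta)\big]\Big\},
$$

where round brackets denote sums over sites. The Gaussian variables $x$ linearize this expression. The exponent at site $j$ becomes

$$
\alpha_j^+\bar\psi_j\psi_j+\alpha_j^-\bar\theta_j\theta_j+i\big(Q\bar\psi_j\theta_j+\bar Q\bar\theta_j\psi_j+\Delta\bar\psi_j\bar\theta_j+\bar\Delta\psi_j\theta_j\big),
$$

and the integral over that site equals $d_j$. Relative to $\prod_jd_j$, the two single insertions give $\delta_{ij}\alpha_i^-/d_i$ and $\delta_{kl}\alpha_k^+/d_k$. By Wick's rule the double insertion gives

$$
\delta_{ij}\delta_{kl}\frac{\alpha_i^-\alpha_k^+}{d_id_k}+\frac{\delta_{ik}\delta_{jl}|Q|^2+\delta_{il}\delta_{jk}|\Delta|^2}{d_id_j}.
$$

Summing over the indices proves (18).

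*The average over $A$ and $\zeta$.* Write $\mathbf x=(x_1,\dots,x_5)$ and $d_*=\mathcal E^2+|\mathbf x|^2$. All but $m$ of the $N-2$ factors $d_j$ equal $d_*$, and a nonzero insertion involves at most two sites. Hence $N^2$ times the integrand of (18), averaged over $A$ and $\zeta$, has the form $d_*^{N-m-4}\,\Psi_N(\mathcal E,\mathbf x)$. Here $\Psi_N$ is a polynomial of degree at most $2m+4$.

Fix a real point $(\mathcal E,\mathbf x)$ at which $d_*$ and the limits of the other $d_j$ are nonzero. Each sum in (18), multiplied by $N$, then converges in $L^2$ to a constant. Indeed, the terms quadratic in $\zeta$ obey the law of large numbers by (16). The terms linear in $\zeta$ have $L^2$ norm $O(N^{-1/2})$. The deterministic terms converge by (17). For instance, if $\mathsf f$ is continuous at $0,\gamma_1,\dots,\gamma_m$, then

$$
N\sum_j\mathsf f(\gamma_j')\,b_jb_j'\to\frac2{r^2}\Big[\kappa\,\mathsf f(0)+2q\sum_c\mathsf f(\gamma_c)\gamma_c^2\bar\phi_c^{\,2}\Big].
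$$

Together with (14), this shows that $\Psi_N$ converges on an open set. Its degree is bounded, so it converges coefficientwise to a polynomial $\Psi$.

We shall need $\Psi$ on the sphere

$$
\mathcal E=E/2,\qquad x_1=\varrho\lambda,\qquad |\Delta|^2=\varrho^2w,\qquad |Q|^2=\varrho^2(\Lambda-w). \tag{19}
$$

There $d_*=1$, and the other $d_j$ tend to $1+\gamma_c^2+2\varrho\gamma_c\lambda=2\varrho\gamma_ch_c>0$. Using (3) and (14), in which the term $-\kappa E/r^2$ now cancels, we get

$$
N\,\mathbb E'\Big(A-\sum_j\frac{b_jb_j'\alpha_j^-}{d_j}\Big)\to-\frac{2i}{r^2}\Big[q\sum_c\frac{(1-\gamma_c^2+iE\gamma_c)\bar\phi_c^{\,2}}{2\varrho h_c}-q^2Y-\kappa\varrho\lambda\Big]=-\frac{i\,[q(U-qy)-2t\lambda]}{\varrho r^2}.
$$

The variance of the same rescaled quantity tends to $2\kappa/r^2$. The other sums satisfy

$$
N\sum_j\frac{|b_j'|^2}{d_j}\to\frac{T+2t}{\varrho^2r^2},\qquad
N\sum_j\frac{|b_j|^2}{d_j}\to\frac{q^2T+2t}{\varrho^2r^2},\qquad
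N\sum_j\frac{b_j\bar b_j'}{d_j}\to-\frac{q(T+2t)}{\varrho^2r^2}.
$$

Therefore, on the sphere (19),

$$
\Psi=\frac{\prod_c2\varrho|\gamma_ch_c|}{\varrho^2r^4}\Big\{|q(U-qy)-2t\lambda|^2+2tr^2+q^2\Lambda(T+2t)^2+2tr^2(\Lambda-w)(T+2t)\Big\}. \tag{20}
$$

*The saddle point.* The density of $x$ is

$$
\frac{N^3}{\pi^3\tau}\;e^{N[(\mathcal E-E)^2-|\mathbf x|^2]}\;e^{-2Yx_1-Y^2/N-N(1-\tau)|\Delta|^2/\tau}.
$$

The last factor is bounded by $e^{2|Yx_1|}$ and converges locally uniformly. Its limit on (19) is $e^{-\lambda y-tw}$.

Move the contour to $\mathcal E=E/2+i\upsilon$ with $\upsilon$ real, and put $\Omega=d_*\,e^{(\mathcal E-E)^2-|\mathbf x|^2}$. With $\Xi=|\mathcal E|^2+|\mathbf x|^2$ we have

$$
|\Omega|\le\Xi\,e^{E^2/2-\Xi}\le e^{E^2/2-1}.
$$

Equality holds only on the sphere $\upsilon=0$, $|\mathbf x|=\varrho$, and at the two points $\mathbf x=0$, $\upsilon=\pm\varrho$. Outside a neighbourhood of these sets the integral is exponentially smaller.

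At the two points, the quadratic part of $\log|\Omega|$ is

$$
-2\varrho^2(\upsilon\mp\varrho)^2-(1-\operatorname{Re}\mathcal E^{-2})|\mathbf x|^2 .
$$

This is negative definite because $|E|<2$. These points therefore contribute $O(e^{N(E^2/2-1)})$.

Near the sphere put $|\mathbf x|=\varrho+\upsilon'$. Up to cubic terms,

$$
\log\Omega=E^2/2-1-2\varrho^2(\upsilon^2+\upsilon'^2)-2iE\varrho\,\upsilon\upsilon' .
$$

The transverse Gaussian integral equals $\pi/2\varrho N$, and the surface measure is $2\pi^2\varrho^4\,d\lambda\,dw$. Laplace's method gives

$$
N^2\,\mathbb E'|\mathcal D|^2=N^2\varrho^3e^{N(E^2/2-1)}\Big[\int_{-1}^1d\lambda\int_0^\Lambda dw\;e^{-\lambda y-tw}\,\Psi+o(1)\Big].
$$

Since $t\int_0^\Lambda(\Lambda-w)e^{-tw}dw=\Lambda-I$, inserting (20) yields

$$
\mathbb E'|\mathcal D|^2=\frac{\varrho}{r^4}\,e^{N(E^2/2-1)}\Big[\int_{-1}^1d\lambda\;e^{-\lambda y}\,\mathcal B\prod_c2\varrho|\gamma_ch_c|+o(1)\Big]. \tag{21}
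$$

Now substitute (13), (15), (21) and the density of $q$ into (12). By Stirling's formula the prefactors combine to

$$
\tfrac14\rho(E)\,q\,r^{-6}\,dq=\tfrac14\rho(E)\,a^3\,da .
$$

The amplitude-dependent exponents in (13) and (15) add up to

$$
-a^2\sum_c\Big[(1+\gamma_c^2)|\phi_c|^2-q\operatorname{Re}\big((1-\gamma_c^2+iE\gamma_c)\bar\phi_c^{\,2}\big)\Big].
$$

By (3) this is the exponent in the product in (6). Finally, $2\varrho|\gamma_c|\,d^2\phi_c=d^2\varphi_c$. This proves the pointwise convergence in (7).

**Fourier transform and normalization.** Multiply (6) by $e^{-iky}$ and integrate over $\varphi$ at fixed $a$ and $\lambda$. The Gaussian factor belonging to $\varphi_c$ has integral $|h_c|/\sqrt{R_c}$. Its normalized second moments are

$$
\langle\epsilon_c|\varphi_c|^2\rangle=n_c,\qquad \langle\varphi_c^2\rangle=\langle\bar\varphi_c^{\,2}\rangle=\mu_c:=q\sqrt{G_c}/R_c .
$$

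Wick's rule gives

$$
\operatorname{Var}(\epsilon_c|\varphi_c|^2)=n_c^2+\mu_c^2,\qquad \operatorname{Cov}(\varphi_c^2,\bar\varphi_c^{\,2})=2n_c^2,\qquad \operatorname{Cov}(\varphi_c^2,\epsilon_c|\varphi_c|^2)=2n_c\mu_c .
$$

It follows that $\langle U-qy\rangle=qX$, $\langle T\rangle=\Theta$ and

$$
\langle|U-qy|^2+\Lambda T^2\rangle=q^2X^2+\Lambda\Theta^2+V .
$$

Thus $\langle\mathcal B\rangle=\widehat{\mathcal B}$. This proves (8) for $k=0$ by positivity. Once the total mass is shown to be finite, Fubini's theorem gives (8) for all real $k$.

We now show that (8) equals one at $k=0$. Put

$$
D=a^2-\lambda^2=s+\Lambda,\qquad \omega=q^2D .
$$

Then $R_c=h_c^2+\omega$ and $n_c=(h_c-q^2\lambda)/R_c$. Consider one channel, drop its index on $h$ and $R$, and let $\ell=\log(|h|/\sqrt R)$. Subscripts $a$ and $\lambda$ denote derivatives. We have

$$
\omega_a=\frac{2(a^4-\lambda^2)}{a^3},\qquad \omega_\lambda=-2q^2\lambda,\qquad \ell_a=-\frac{\omega_a}{2R},\qquad \ell_\lambda=\frac{q^2(D+\lambda h)}{hR}.
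$$

Introduce the operator

$$
\mathcal L=s\,\partial_a^2+\Lambda\,\partial_\lambda^2-\frac{2s(a^2+\lambda^2)}{aD}\,\partial_a-\frac{4s\lambda}{D}\,\partial_\lambda .
$$

The three single-channel quantities are derivatives of $\ell$:

$$
q^2X_c=\frac{\lambda s\,\ell_a/a-\Lambda\ell_\lambda}{D},\qquad \Theta_c=-\frac{a\ell_a+\lambda\ell_\lambda}{D},\qquad q^2V_c=\frac{\mathcal L\ell}{a^2D}. \tag{22}
$$

The first two identities follow on substituting $G_c=h^2-2\lambda h-\Lambda$. For the third, the chain rule gives

$$
\mathcal L\ell=-\frac{\Lambda\omega(3h^2+\omega)}{h^2R^2}-\frac{4q^2\lambda\Lambda h}{R^2}+\frac{s\omega_a^2+\Lambda\omega_\lambda^2}{2R^2}-\frac{4q^2s\lambda}{hR}-\frac{\mathcal L\omega}{2R},
$$

where

$$
\mathcal L\omega=-2(1+r^2)\omega,\qquad s\omega_a^2+\Lambda\omega_\lambda^2=4a^2\omega\big[\Lambda+q^2(1+r^2)^2\lambda^2\big].
$$

On expansion, $h^2R^2V_c$ and $h^2R^2\mathcal L\ell/(a^2\omega)$ both equal

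$$
r^2(1+r^2)h^4-4r^2\lambda h^3+\big[(8q^2-6q^4+q^6)\lambda^2-(1-5q^2+q^4)\Lambda\big]h^2-4q^4\lambda h-r^2\Lambda\omega .
$$

This proves (22).

Summing (22) over $c$ replaces $\ell$ by $\log F$. The first two identities give

$$
(q^2X)^2+q^2\Lambda\Theta^2=\frac{sF_a^2+\Lambda F_\lambda^2}{a^2DF^2}.
$$

By the third, adding $q^2V$ turns the right side into $\mathcal LF/(a^2DF)$. Including the terms that contain $t$, we find

$$
a^2F\widehat{\mathcal B}=\frac ID\big[\mathcal LF+4t(\lambda\Lambda F_\lambda-asF_a)\big]-\frac{2(\Lambda-I)}D(aF_a+\lambda F_\lambda)+\Big\{\big[4t^2(s+\lambda^2)-2t\big]I+4t\Lambda\Big\}F . \tag{23}
$$

After multiplication by $ae^{-ts}$, this is a divergence:

$$
a^3e^{-ts}F\widehat{\mathcal B}=\partial_aj_1+\partial_\lambda j_2, \tag{24}
$$

$$
j_1=e^{-ts}\Big[\frac{asI}DF_a-\Big(\frac{2a^2\Lambda+sI(1+2ta^2)}D+\frac{2s\lambda^2I}{D^2}\Big)F\Big],\qquad
j_2=e^{-ts}\,\frac{a\Lambda I}D\Big[F_\lambda+2\lambda\Big(t+\frac1D\Big)F\Big].
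$$

To check (24), use $I_\lambda=-2\lambda(1-tI)$. The coefficients of $F_{aa},F_{\lambda\lambda},F_a,F_\lambda$ then agree with (23) directly. For the coefficient of $F$, use $\partial_a=2a\partial_s$ and $D=s+\Lambda=a^2-\lambda^2$, and divide by $ae^{-ts}$. The terms without $I$ sum to $4t\Lambda$. The coefficients of $I$, $tI$ and $t^2I$ sum to $0$, $-2$ and $4(s+\lambda^2)$, as (23) requires.

Integrate (24) over $[a_0,a_1]\times[-1,1]$ with $1<a_0<a_1$. The function $F$ is smooth on this rectangle even if some $|g_c|=1$, because $|h_c|=|g_c|+\epsilon_c\lambda$ and $R_c\ge\omega>0$. Since $j_2$ vanishes at $\lambda=\pm1$, the integral equals

$$
\int_{-1}^1\big[j_1(a_1,\lambda)-j_1(a_0,\lambda)\big]\,d\lambda .
$$

We have $0\le F\le1$ and $I\le\Lambda\le D/a^2$. Also $|F_a|\le m\,\omega_aF/2\omega$, which gives $as|F_a|\le m(1+a^2)F$. Hence

$$
|j_1|\le C(1+ta^2)e^{-ts}F .
$$

As $a_1\to\infty$, $F\to0$ uniformly in $\lambda$, so the first boundary term vanishes. As $a_0\to1$ with $|\lambda|<1$ fixed, $F\to1$ and $j_1\to-2$. By dominated convergence the integral of (24) over the whole domain is $4$. Thus $W_t$ has mass one, which proves (i) and (iii).

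To finish (ii), let $f_\infty=\rho(E)W_t$. We have $\int f_\infty=1$, while $\int f_N\le1$ because $J$ has $N$ eigenvalues. Therefore

$$
\int|f_N-f_\infty|\le2\int(f_\infty-f_N)_+\longrightarrow0
$$

by pointwise convergence and domination by $f_\infty$. This is Scheffé's argument. Convergence in total variation passes to the image under (4), and the theorem is proved. ∎

**Limiting regimes.**

*Proof of Corollary 1.* Put $s=\sigma/t$ in (6). At fixed $(\sigma,\lambda,\varphi)$ we have $tI\to1$ and $\mathcal B/t\to4\lambda^2+4\Lambda=4$. Since $a^3da=a^2d\sigma/2t$, the joint density of $(\sigma,\lambda,\varphi)$ converges pointwise to

$$
\tfrac12\,e^{-\sigma-\lambda y}\prod_c\frac{|h_c|}\pi\,e^{-|g_c||\varphi_c|^2}.
$$

This limit has mass one, so the convergence holds in $L^1$. Its image under (4) is (9). ∎

*Proof of Corollary 2.* We integrate (6) over the set $\sum_{c\le M}|\varphi_c|^2<|\varphi_m|^2$. On this set $e^{-\lambda y}\le e^{|\varphi_m|^2}$. We take $g_0\ge4$. All the numbers $\Lambda/|h_c|$ and $\sqrt{G_c}/|h_c|$ are then bounded uniformly in $\lambda$ and $g_0$.

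Suppose first that $t>0$, and put $\varphi_c=\psi_c/\sqrt{g_0}$ for all $c$. This extracts a factor $g_0^{-M}$. Since $a^2(1-q)\ge\frac12$, the remaining integrand is bounded by a polynomial in $a$ and $|\psi_m|$ times $e^{-ts-|\psi_m|^2/4}$. Dominated convergence therefore applies.

In the limit, $a^2\mathcal B$ becomes the expression in braces in (10). Apart from the factor $\prod_{c\le M}h_c$, the channel integrals give $a^M|\psi_m|^{2M}/M!$. The absorber integral is then

$$
\frac{a^{M+1}}{\pi M!}\int_{\mathbb C}|\psi|^{2M}e^{-a^2(|\psi|^2-q\operatorname{Re}\psi^2)}d^2\psi=\frac1{2\pi}\int_0^{2\pi}\frac{d\vartheta}{(a-\sqrt{a^2-1}\cos\vartheta)^{M+1}}=P_M(a),
$$

by Laplace's integral for the Legendre polynomial. This proves (10).

Now let $t=0$. Put $a^2=g_0\sigma$ and $\varphi_c=\psi_c/a$ for $c\le M$. For the absorber put

$$
\varphi_m=\frac{\chi}{\sqrt{2A_-}}+\frac{i\chi'}{\sqrt{2A_+}},\qquad A_\pm=a^2\big(g_0\pm q\sqrt{g_0^2-1}\big).
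$$

These coefficients satisfy

$$
A_+A_-=a^2(g_0^2+s),\qquad A_+\ge a^2g_0,\qquad 2A_-\ge\max(g_0,\,a^2/g_0).
$$

The absorber factor in (6) becomes the standard Gaussian density of $(\chi,\chi')$ multiplied by $|h_m|/\sqrt{g_0^2+s}$. This multiplier is at most $2$ and tends to $1$ at fixed $\sigma$. The remaining powers of $a$ give

$$
\tfrac14a^{-1-M}da=\tfrac18\,g_0^{-M/2}\,\sigma^{-1-M/2}d\sigma .
$$

We have $\big|q-\sqrt{G_m}/|h_m|\big|\le r^2+C/g_0$. With the bounds on $A_\pm$, this shows that the absorber's contributions to $a^2(U-qy)$ and $a^2T$ are $O(\chi^2+\chi'^2)$ uniformly, and tend to zero at fixed $\sigma$.

After the factor $g_0^{-M/2}$ is removed, the integrand is therefore bounded by $\sigma^{-1-M/2}$ times a polynomial and a fixed Gaussian in $(\psi,\chi,\chi')$. It is supported on $\|\psi\|^2<\sigma(\chi^2+\chi'^2)$. The bound is integrable at $\sigma=0$, because the volume of this ball in $\mathbb C^M$ is proportional to $\sigma^M$. It is also integrable at infinity, so dominated convergence applies again.

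The limiting domain is $\|\psi\|^2<\sigma\chi^2$, and integration over $\sigma$ gives $\frac2M|\chi|^M\|\psi\|^{-M}$. Since $\mathbb E|\chi|^M=2^{M/2}\Gamma(\frac{M+1}2)/\sqrt\pi$, we obtain (11). ∎

**Conclusions.** In the Gaussian model (1), with a fixed number of real orthogonal coupling vectors, the limiting density of S-matrix zeros is given by (6) and (8) throughout the orthogonal–unitary crossover. It depends on the energy and the couplings only through $t$ and the signed parameters $g_c$. At $t=0$ this provides a controlled derivation of the GOE density, as asked for in [7], for any numbers of channels and absorbers. At $L=0$ it gives the resonance widths in the crossover at arbitrary coupling. For CPA it shows that any fixed $t>0$ reduces the fraction of zeros pushed below the axis by one weak absorber from order $g_0^{-M/2}$ to order $g_0^{-M}$.

The joint density (7) converges at each fixed energy. For the density of $y$ alone, convergence is proved in $L^1$ with respect to both $E$ and $y$. Our GOE formula uses different integration variables from the single-channel formula of [4], and we have not transformed one into the other. Correlations between different zeros in the crossover are not treated here.
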